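# Universal Strategic Timed CTL with Borel Clock-Reading Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Strategic Timed CTL (STCTL), agents own real-valued clocks, but their strategies never read them. We study memoryless Borel strategies that see the agent's clocks exactly, up to a given ceiling, together with the fractional part of global time. For the universal fragment of STCTL we prove a finite normal form: apart from bounded discrete data, an agent needs only the binary digits at which its timestamps first differ. Model checking is therefore decidable, for any coalition and under imperfect information, with no bound on precision. It is NEXPTIME-complete for a single outermost strategic operator, and in $\mathrm{P}^{\mathrm{NEXPTIME}}$ in general. For a single operator, clock regions suffice if every coalition member has one clock, whereas with two clocks even semialgebraic strategies may not. Allowing an existential path quantifier, removing the ceiling, or hiding global time each causes undecidability. Without the Borel requirement, one fixed instance is equivalent to the continuum hypothesis.

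**Keywords:** timed automata; strategy logics; imperfect information; model checking; Ramsey theory

## 1 Introduction

Strategic Timed CTL, introduced by Arias, Jamroga, Penczek, Petrucci and Sidoruk [1], describes what coalitions can enforce in networks of timed automata. With memoryless strategies, its model checking problem is PSPACE-complete. The algorithm guesses a strategy, which is possible because the strategies of [1] ignore clock values. Timed strategies are left there as future work.

In this paper we ask *how precisely a memoryless agent needs to read its own clocks*. The usual answer for timed automata is that the clock region is enough. Under imperfect information this is false, and no finer granularity repairs it.

There is nevertheless a finite answer. Suppose that strategies are Borel, and that each agent sees its clocks up to a ceiling, as well as the fractional part of global time. The agent can then compute the fractional parts of its reset times. Write these and the current one in binary, one below another, and keep only the columns in which two rows differ for the first time. For goals with universal path quantifiers, these few columns and the integer parts are all that the agent needs (Theorem 4.3). The columns may lie arbitrarily deep in the expansions.

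We show that such strategies can be verified, which gives decidability (Theorems 5.4 and 5.6). None of the four assumptions can simply be dropped (Theorem 5.7). Strategies beyond regions are first needed at two clocks per agent (Theorem 6.1).

**Related Work.** Strategies that see global time were studied for discrete-time TATL in [11, 12]. In dense time, control under partial observation is undecidable. It becomes decidable when the controller's clocks, ceiling and precision are all fixed [6], or when it has finitely many observations [7]. Peter and Finkbeiner [16] show that bounding the locations of the controller alone does not give decidability, and obtain NEXPTIME-completeness when the granularity is fixed too. We fix the clocks and the ceiling, leave the precision unlimited, and allow several agents with incomparable views.

Making an unknown function canonical by a Ramsey argument is an established method [5]. Closest to our setting, Voigt [18] uses the finite Ramsey theorem to obtain region-uniform models of universal sentences with bounded difference constraints. Liveness goals constrain infinitely many time points at once, and region-uniform solutions may then fail to exist. We use instead Blass's partition theorem [4], which extends results of Galvin. Borel restrictions also restore decidability of the monadic theory of the real order [13], but our strategies involve relations of any arity.

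Section 5.1 follows the method of gap insertion and stretching loops of Kartzow and Weidner [10], with maps modelled on Milliken's strong subtrees [14]. The automata of [10] compare words lexicographically, and those of Demri and Deters [8] compare lengths of common prefixes. We need both comparisons together, on infinite binary words.

**Outline.** Sections 2 and 3 give the syntax and semantics. Section 4 proves the normal form. Section 5 treats model checking, and Section 6 compares classes of strategies. Section 7 discusses asynchronous systems, and Section 8 concludes.

## 2 Reasoning about Strategies and Clocks

### 2.1 Syntax of ∀STCTL

The *universal fragment* ∀STCTL is given by

$$\varphi ::= \mathsf p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \langle\!\langle A\rangle\!\rangle\gamma,$$
$$\gamma ::= \varphi \mid \gamma\wedge\gamma \mid \gamma\vee\gamma \mid \forall\,\gamma\,\mathtt U_I\,\gamma \mid \forall\,\gamma\,\mathtt R_I\,\gamma .$$

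Here $A$ is a set of agents, and $I$ is an interval with bounds in $\mathbb N\cup\{\infty\}$. The operators $\mathtt F$ and $\mathtt G$ are derived as usual, and $I=[0,\infty)$ is omitted. We call the formulas $\varphi$ *state formulas*. A formula $\langle\!\langle A\rangle\!\rangle\gamma$ is *flat* if $\gamma$ has no strategic operator.

Full STCTL also allows $\exists$ and negation in $\gamma$. We leave out the next operator, which [1] interprets only in untimed models. Apart from that operator, ∀STCTL contains TATL, and it expresses all of TCTL by means of $\langle\!\langle\emptyset\rangle\!\rangle$ and negation.

### 2.2 Continuous Time Multi-Agent Systems

**Definition 2.1 (CMAS [1]).** A *continuous-time multi-agent system* has finitely many agents. Agent $i$ has finite sets of local states, actions and clocks, and an initial local state. Each local state has a non-empty set of permitted actions, a set of propositions and an invariant. The agent has finitely many edges, each labelled by a joint action, a guard and a set of its clocks to reset. Guards and invariants are conjunctions of constraints $x\sim c$ and $x-y\sim c$ on its clocks, with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$.

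The *model* $M$ is the synchronous product of the agents, and $\mathcal X$ is its set of clocks. A *timed state* $q=(s,v,t)$ consists of a global state, a clock valuation and the global time $t\ge0$. Initially, $t$ and all clocks are $0$.

A delay transition adds some $\delta\ge0$ to $t$ and to all clocks. An action transition follows an edge whose guard holds and performs its resets. Both must respect the invariants. An *execution* $q_0,q_1,\dots$ alternates delay and action transitions, starting with a delay. As is customary for TCTL, we require that time diverges.

## 3 Semantics of the Logic

### 3.1 Strategies

Fix an integer *ceiling* $K\ge1$, at least as large as every constant in the model and the formula. The *phase* of $(s,v,t)$ is the fractional part $\mathrm{fr}(t)$.

**Definition 3.1 (Strategy).** The *view* of agent $i$ in $(s,v,t)$ consists of its local state, the phase, and the value of each of its clocks, with values above $K$ replaced by $\top$. A *strategy* for $i$ is a Borel function from views to permitted actions. A joint strategy $\sigma$ for $A$ has one strategy for each member.

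This is imperfect information. Under perfect information, the view includes $s$ and all clocks. The normal form and the upper bounds hold in both cases, with the same proofs. The remaining results concern imperfect information.

The *outcome* $\mathit{out}(q,\sigma)$ is the set of executions from $q$ in which, at every action transition, each member of $A$ plays the action assigned to its current view.

### 3.2 Satisfaction

**Definition 3.2.** Propositions and Boolean connectives have their usual meaning, and:

- $q\models\langle\!\langle A\rangle\!\rangle\gamma$ iff $q,\sigma\models\gamma$ for some joint strategy $\sigma$ for $A$;
- $q,\sigma\models\varphi$ iff $q\models\varphi$;
- $q,\sigma\models\forall\,\gamma_1\mathtt U_I\gamma_2$ iff every $q_0,q_1,\ldots\in\mathit{out}(q,\sigma)$ has a position $j$ with $t_j-t_0\in I$, $\;q_j,\sigma\models\gamma_2$, and $q_h,\sigma\models\gamma_1$ for all $h<j$;
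- $q,\sigma\models\forall\,\gamma_1\mathtt R_I\gamma_2$ iff on every such execution, whenever $t_j-t_0\in I$, either $q_j,\sigma\models\gamma_2$ or $q_h,\sigma\models\gamma_1$ for some $h<j$.

The clauses for $\exists$ replace "every" by "some". As in [1], universal quantifiers hold vacuously on an empty outcome.

*Model checking* asks, given $M$, $K$ and $\varphi$, whether the initial state satisfies $\varphi$. Numbers are written in binary.

### 3.3 Warping Time

The *timestamps* of $(s,v,t)$ are $t$ and the numbers $t-v(x)$ for $x\in\mathcal X$. A *warp* is a strictly increasing map $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(r+1)=f(r)+1$. It is Borel, but need not be continuous or onto. For every integer $c$,

$$r-r'\sim c\quad\text{iff}\quad f(r)-f(r')\sim c. \tag{1}$$

Let $f(q)$ be obtained by applying $f$ to the timestamps of $q$. An agent's view of $f(q)$ is determined by its view of $q$. The phase $\theta$ becomes $f(\theta)$, a clock value $a$ becomes $f(\theta)-f(\theta-a)$, and $\top$ stays $\top$. Hence there is a strategy $\sigma^f$ that plays in $q$ what $\sigma$ plays in $f(q)$. This step is the reason for including the phase in the view.

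**Lemma 3.3.** *Suppose that, for all $q$, each state subformula of $\gamma$ has the same truth value in $q$ and in $f(q)$. Then $f(q),\sigma\models\gamma$ implies $q,\sigma^f\models\gamma$.*

*Proof.* By (1), $f$ preserves guards, invariants and membership of elapsed times in intervals. It preserves divergence because $|f(r)-r|<1$. So it maps $\mathit{out}(q,\sigma^f)$ into $\mathit{out}(f(q),\sigma)$. The claim follows by induction on $\gamma$, since all path quantifiers are universal and all connectives are monotone. ∎

Write $q\approx q'$ if the two states have the same global state and satisfy the same clock constraints with constants at most $K$. Global time is ignored. We call the classes *regions*, after [2]. By (1), $q\approx f(q)$.

**Lemma 3.4.** *States in the same region satisfy the same state formulas. In particular, the hypothesis of Lemma 3.3 always holds.*

*Proof.* We use induction on the formula. The only non-trivial case is $\langle\!\langle A\rangle\!\rangle\gamma$. By the induction hypothesis, each of the following operations preserves its truth.

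1. Change $t$. The strategy compensates by shifting its phase argument.
2. Apply a bijective warp $f$. Use Lemma 3.3 for $f$ and $f^{-1}$.
3. Change the clock values above $K$, staying in the same region. States related in this way have equal views, allow the same delays and edges, and remain related afterwards.

Let $q\approx q'$, and set $t=0$ in both by operation 1. Consider the timestamps of the clocks with value at most $K$. In the two states they have the same integer parts, the same ones are integers, and their fractional parts are ordered alike. A piecewise linear bijective warp therefore maps those of $q$ to those of $q'$. Operation 3 completes the transformation. ∎

## 4 A Normal Form for Strategies

### 4.1 Patterns

We identify $u\in(0,1)$ with its binary expansion $u[1]u[2]\cdots$, chosen to have infinitely many zeros. For $u\ne u'$, let $\Delta(u,u')$ be the first position at which they differ.

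The *matrix* of a tuple $\bar u\in[0,1)^k$ has the expansions of the non-zero entries as its rows. A column is *splitting* if it is the first column in which some two rows differ. There are fewer than $k$ splitting columns.

**Definition 4.1 (Pattern).** The *pattern* $\mathrm{pat}(\bar u)$ records which entries are zero and lists the splitting columns in order, without their positions.

There are $2^{O(k^2)}$ patterns. They can be enumerated using rows of the form $w10^\omega$ with $|w|<k$. The pattern determines the order of the entries, all comparisons between the numbers $\Delta(u_i,u_j)$, and the pattern of any tuple formed from the entries.

The *shape* of $0<a_1<\dots<a_n<1$ is the ordering of $1,\dots,n-1$ by increasing $\Delta(a_i,a_{i+1})$, with ties broken by increasing $i$. All $(n-1)!$ shapes occur. A set is *perfect* if it is non-empty, closed and has no isolated points.

**Blass's theorem [4].** *If the increasing $n$-tuples from a perfect set $P\subseteq\mathbb R$ are partitioned into finitely many Borel classes, then those from some perfect subset of $P$ meet at most $(n-1)!$ classes.*

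We need the following consequence.

**Lemma 4.2.** *Let $\chi$ be a Borel map from $[0,1)^k$ to a finite set. There is a strictly increasing $e:[0,1)\to[0,1)$ with $e(0)=0$ such that $\chi(e(\bar u))$ depends only on the order type of $(0,\bar u)$ and the shape of the distinct non-zero entries. In particular, it depends only on $\mathrm{pat}(\bar u)$.*

*Proof.* Let $P\subseteq(0,1)$ be perfect and contain no dyadic rational. We first construct an increasing, shape-preserving map $e_P:(0,1)\to P$.

Call a word $b$ *branching* if both $b0$ and $b1$ are prefixes of points of $P$. Every prefix of a point of $P$ extends to a branching word. Go through the words $w\in\{0,1\}^*$ by length, and lexicographically within each length. Choose branching words $b_w$ of strictly increasing lengths, such that $b_{wj}$ extends $b_wj$ for $j=0,1$.

Let $e_P(u)$ be the limit of $b_w$ over the prefixes $w$ of $u$. It belongs to $P$ because $P$ is closed. If $u<u'$ have longest common prefix $w$, then $e_P(u)<e_P(u')$ have longest common prefix $b_w$. By the choice of lengths, $e_P$ preserves shapes. In particular, all shapes occur in every such $P$.

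For $1\le n\le k$, colour $a_1<\dots<a_n$ by its shape together with the table of all values $\chi(a_{j_1},\dots,a_{j_k})$, where $0\le j_h\le n$ and $a_0=0$. Start from any $P$ as above, and apply Blass's theorem successively for $n=1,\dots,k$. The final set $P'$ has at most $(n-1)!$ colours of $n$-tuples, and all $(n-1)!$ shapes. So on $P'$ the shape determines the table. Take $e=e_{P'}$, extended by $e(0)=0$. ∎

### 4.2 Digit Strategies

Fix an integer $d\ge1$. The case $d=1$ suffices for flat formulas. The *slot* of a real $r$ is $\lfloor dr\rfloor$, and its *offset* is $\mathrm{fr}(dr)$. A *$d$-state* is a timed state with $t=0$ whose clock values are multiples of $1/d$. The initial state is a $1$-state.

The *stamps* of a view are its phase $\theta$ and the numbers $\theta-v(x)$, for the clocks $x$ whose values are shown. A *$d$-digit strategy* is one whose action depends only on:

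- the discrete state in the view, and the set of clocks whose values are shown;
- the slots of the stamps;
- the pattern of their offsets.

The slots lie between $-dK$ and $d-1$. A digit strategy is thus Borel and is given by a finite table.

**Theorem 4.3.** *If a $d$-state $q$ satisfies a ∀STCTL formula $\langle\!\langle A\rangle\!\rangle\gamma$, then $q,\sigma\models\gamma$ for some joint $d$-digit strategy $\sigma$.*

*Proof.* Let $q,\sigma\models\gamma$. For a tuple $\bar u$ with one entry for the phase and one for each clock, define a finite table $\chi(\bar u)$. It has a cell for each member of $A$, discrete state, set of shown clocks and choice of slots. The cell holds the action of $\sigma$ on the view with these data and with offsets taken from $\bar u$. It is blank if there is no such view. The map $\chi$ is Borel.

Take $e$ from Lemma 4.2. Let $\hat e$ be the warp that keeps the slot of every real and applies $e$ to its offset. The action of $\sigma^{\hat e}$ on a view is a cell of $\chi(e(\bar u))$, where $\bar u$ lists the offsets of the view, padded with zeros. Hence $\sigma^{\hat e}$ is a $d$-digit strategy.

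All timestamps of $q$ have offset $0$, so $\hat e(q)=q$. Lemma 3.3 gives $q,\sigma^{\hat e}\models\gamma$. ∎

## 5 Model Checking Results

It remains to verify a digit strategy. Looking for cycles in a finite graph of patterns is not enough: a cycle that decreases some $\Delta(u,u')$ cannot be repeated forever. Section 5.1 identifies the repeatable cycles. The results are summarised in Table 1.

### 5.1 Pattern Systems

A *pattern system* has a finite set $Q$ of control states and $k$ registers. Its configurations are pairs $(p,\bar u)\in Q\times[0,1)^k$. Whether $(p,\bar u)\to(p',\bar u')$ depends only on $p$, $p'$ and $\mathrm{pat}(\bar u\bar u')$. The *type* of $(p,\bar u)$ is $(p,\mathrm{pat}(\bar u))$. For a set $Z$ of configurations, $\mathrm{type}(Z)$ is the set of their types.

An *insertion map* is given by functions $w_n:\{0,1\}^n\to\{0,1\}^{\ell_n}$ for $n\ge0$, where $\ell_n\in\mathbb N$. It fixes $0$ and sends $u>0$ to

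$$g(u)=w_0(\varepsilon)\;u[1]\;w_1(u[1])\;u[2]\;w_2(u[1]u[2])\cdots .$$

Applied to a tuple, it inserts only non-splitting columns. So it preserves patterns, types and transitions.

Conversely, suppose that $\bar u'$ arises from $\bar u$ by inserting non-splitting columns, finitely many at each place. Then rows with equal prefixes receive equal digits. This defines the functions $w_n$ on the prefixes of the rows, and any extension gives an insertion map that sends $\bar u$ to $\bar u'$.

Let $n_1<\dots<n_m$ be the positions of the splitting columns of $\bar u$, and put $n_0=0$ and $n_{m+1}=\infty$. *Segment $i$* consists of the columns strictly between $n_i$ and $n_{i+1}$. Call a column *$i$-admissible* if it has equal digits in any two rows that agree on the first $i$ splitting columns. This notion depends only on the pattern, and every column of segment $i$ is $i$-admissible.

Write $\bar u\preceq\bar u'$ if the patterns are equal and each segment of $\bar u$ is a subsequence of the corresponding segment of $\bar u'$. By the converse above,

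$$\bar u\preceq\bar u'\ \text{ implies }\ \bar u'=h(\bar u)\text{ for some insertion map }h. \tag{2}$$

A set of configurations is *stable* if it is closed under all insertion maps.

**Lemma 5.1.** *Given finitely many stable sets $Z_j$, there is an insertion map $g$ such that, for every $j$ and every configuration $\xi$ whose type is in $\mathrm{type}(Z_j)$, we have $g(\xi)\in Z_j$.*

*Proof.* For each $j$ and each type in $\mathrm{type}(Z_j)$, choose a representative in $Z_j$. Let $N\ge1$ bound the positions of the splitting columns of all representatives. For $y\in\{0,1\}^n$ put

$$w_n(y)=\big(f_1(y)f_2(y)\cdots f_r(y)\big)^N,$$

where $f_1,\dots,f_r$ are all the functions $\{0,1\}^n\to\{0,1\}$. This defines $g$.

Let $\xi=(p,\bar u)$ have the same type as the representative $(p,\bar a)\in Z_j$. An inserted block in segment $i$ of $g(\bar u)$ consists of $N$ rounds, each containing every $i$-admissible column. Each finite segment of $g(\bar u)$ contains a block, and the last segment contains infinitely many. Thus $\bar a\preceq g(\bar u)$. By (2) and stability, $g(\xi)\in Z_j$. ∎

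Now let some control states be *accepting*. A run is accepting if it visits them infinitely often.

**Lemma 5.2.** *The set of types of configurations that have an accepting run is computable in time $|Q|^{O(1)}2^{O(k^2)}$.*

*Proof.* **Reachability.** The *type graph* has an edge from the type of $\xi$ to that of $\xi'$ whenever $\xi\to\xi'$. Let $Z$ be stable. Its set of predecessors $\mathrm{pre}(Z)$ is also stable. If $\xi\to\xi'$ and the type of $\xi'$ is in $\mathrm{type}(Z)$, then Lemma 5.1 gives $g(\xi)\to g(\xi')\in Z$. So $\mathrm{type}(\mathrm{pre}(Z))$ is exactly the set of predecessors of $\mathrm{type}(Z)$ in the type graph. By induction, the same holds for any number of steps.

**Recurrent types.** Let $\bar u$ and $\bar u'$ have the same pattern, with splitting positions $n_i$ and $n_i'$. Call the pair *growing* if, for each $1\le i\le m$,

$$n_i<n_i'\quad\text{or}\quad\text{the two matrices have the same first $n_i$ columns.}$$

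This compares only positions of first differences, so it depends only on $\mathrm{pat}(\bar u\bar u')$. Call a type $(p,\pi)$ *recurrent* if $p$ is accepting and $(p,\bar u)\to^+(p,\bar u')$ for some growing pair of pattern $\pi$.

To compute the recurrent types, add $k$ registers that never change. The configurations $(p,\bar u\bar u')$ with a growing pair form a stable set. By the first part, it suffices to search for a non-empty path to one of their types from the type of $(p,\bar u\bar u)$.

**Every accepting run visits a recurrent type.** Choose infinitely many configurations of the run with the same accepting type. Pass to a subsequence on which each $n_i$ is constant or strictly increasing. Pass to a further subsequence on which, for each constant $n_i$, the first $n_i$ columns are constant. Any two remaining configurations give a growing pair.

**Every recurrent type contains a configuration with an accepting run.** Let $(p,\bar u)\to^+(p,\bar u')$ be a witness. We insert non-splitting columns into the joint matrix of $\bar u\bar u'$ until $\bar u\preceq\bar u'$. Each such operation is induced by an insertion map, so it preserves both the existence of the run and the property of being growing.

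The indices $i$ for which the first $n_i$ columns agree form an initial interval. For these, segment $i-1$ is already the same in both matrices. Treat the other indices in increasing order, updating the positions after each step.

Immediately before column $n_i'$, insert into the rows of $\bar u'$ a copy of segment $i-1$ of $\bar u$. Its columns are $(i-1)$-admissible, so rows of $\bar u'$ with equal prefixes receive equal digits. Give each row of $\bar u$ the digits received by a row of $\bar u'$ with the same prefix, or zeros if there is no such row. The new columns are non-splitting in the joint matrix.

Since $n_i<n_i'$, segments $0,\dots,i-1$ of $\bar u$ are unchanged. So are segments $0,\dots,i-2$ of $\bar u'$. The subsequence condition now holds up to segment $i-1$.

Finally, after every column beyond $n_m'$, insert all $m$-admissible columns into $\bar u'$, and extend them to $\bar u$ in the same way. This gives $\bar u\preceq\bar u'$. By (2), $\bar u'=h(\bar u)$ for an insertion map $h$. Applying $h$ repeatedly to the run yields

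$$(p,\bar u)\to^+(p,h(\bar u))\to^+(p,h^2(\bar u))\to^+\cdots .$$

**Conclusion.** The configurations with an accepting run form a stable set that is closed under predecessors. Its types are therefore exactly those from which a recurrent type is reachable in the type graph. ∎

### 5.2 Verifying a Digit Strategy

**Lemma 5.3.** *Let $d\le|\mathcal X|+1$, let $q$ be a $d$-state, and let $\sigma$ be a joint $d$-digit strategy. Given the regions that satisfy each state subformula of $\gamma$, one can decide $q,\sigma\models\gamma$ in time exponential in the size of $M$, $K$ and $\gamma$.*

*Proof.* **Encoding.** Add a clock $z$, seen by no agent, to measure the intervals of temporal operators. Put $B=dK+1$. Encode a timed state $q'$ by a configuration $\alpha(q')$ whose registers hold the offsets of its timestamps. The control state holds:

- the global state;
- the slot of $t$ modulo $d$;
- the difference between the slots of each two timestamps, truncated to $[-B,B]$.

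A slot difference of at least $B$ means a time difference above $K$. So the type of $\alpha(q')$ determines the region of $q'$, each test $v(z)\in I$, and the actions chosen by $\sigma$.

A delay increases the slot of $t$ by some $j\ge0$ and gives $t$ a new offset. This offset is arbitrary, except that it cannot decrease if $j=0$. The update of the control state depends only on $\min(j,B)$ and $j\bmod d$. A reset copies the offset and the slot differences of $t$ to those of a clock.

These rules, restricted by the guards, the invariants and $\sigma$, define a pattern system of exponential size. Its steps from $\alpha(q')$ are exactly the images of the steps from $q'$ that agree with $\sigma$. Time diverges iff infinitely many delays have $j>0$. Configurations that encode no state are never reached from those that do, so we may define the rules on their types arbitrarily.

**Labelling.** Push the negation in $\neg\gamma$ down to the state subformulas. The result is built from state formulas by $\wedge$, $\vee$, $\exists\mathtt U_I$ and $\exists\mathtt R_I$. For each subformula $\psi$ we define a stable set $Z_\psi$ such that

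$$q',\sigma\models\psi\quad\text{iff}\quad\alpha(q')\in Z_\psi,$$

and we compute $T_\psi=\mathrm{type}(Z_\psi)$.

For a state formula, $Z_\psi$ is a known union of types. For a disjunction, take unions. For a conjunction, put $Z_\psi=Z_{\psi_1}\cap Z_{\psi_2}$. Lemma 5.1 then gives $T_\psi=T_{\psi_1}\cap T_{\psi_2}$.

Let $\psi$ be $\exists\,\psi_1\mathtt U_I\psi_2$ or $\exists\,\psi_1\mathtt R_I\psi_2$. For sets of configurations $Y_1,Y_2$, let $E(Y_1,Y_2)$ consist of the configurations from which, after resetting $z$, some time-divergent alternating run satisfies the temporal condition. Here $\psi_j$ is read as membership in $Y_j$, and elapsed time is read from $z$. The operator $E$ is monotone, and every insertion map $g$ satisfies

$$g(E(Y_1,Y_2))\subseteq E(g(Y_1),g(Y_2)).$$

Hence $Z_\psi=E(Z_{\psi_1},Z_{\psi_2})$ is stable, and it has the required meaning.

Let $Z_j^*$ be the set of all configurations with type in $T_{\psi_j}$, and put $Z^*=E(Z_1^*,Z_2^*)$. Then $Z_\psi\subseteq Z^*$. Lemma 5.1 gives a map $g$ with $g(Z_j^*)\subseteq Z_{\psi_j}$ for $j=1,2$, and so $g(Z^*)\subseteq Z_\psi$. Therefore $T_\psi=\mathrm{type}(Z^*)$.

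Membership in $Z_j^*$ depends only on the type. So the runs that define $Z^*$ are recognised by a Büchi automaton of constant size whose product with our system is again a pattern system. Lemma 5.2 computes $T_\psi$.

Finally, take $v(z)=0$ in $q$. All registers of $\alpha(q)$ are zero, so it is the only configuration of its type. Thus $q,\sigma\models\gamma$ iff this type is not in $T_{\neg\gamma}$. ∎

### 5.3 Model Checking ∀STCTL

> **Algorithm 1: mcheck$(M,K,q,\langle\!\langle A\rangle\!\rangle\gamma)$, for a $d$-state $q$**
>
> - Guess the table of a joint $d$-digit strategy.
> - Build its pattern system, using the known truth values of the state subformulas.
> - Compute $T_{\neg\gamma}$, and accept iff the type of $\alpha(q)$ is not in it.

**Theorem 5.4.** *With the strategies of Definition 3.1, model checking ∀STCTL is in $\mathrm P^{\mathrm{NEXPTIME}}$. For flat formulas it is in NEXPTIME.*

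*Proof.* For $d\le|\mathcal X|+1$, the guessed table has exponential size. Algorithm 1 is correct by Theorem 4.3 and Lemma 5.3. Taking $d=1$ settles the flat case.

In general, take $d=|\mathcal X|+1$. Every region contains a $d$-state with clock values at most $|\mathcal X|(K+1)$. To find one, set $t=0$ and warp the fractional parts of the timestamps to multiples of $1/d$. Then shorten each gap above $K+1$ between consecutive timestamps by an integer, so that it lies in $(K,K+1]$. By Lemma 3.4, it suffices to evaluate formulas on one such representative per region.

We now use the census technique [9]. List the strategic subformulas $\varphi_1,\varphi_2,\dots$ from the inside out, and let $N_j$ be the number of regions satisfying $\varphi_j$.

Given $N_1,\dots,N_{j-1}$, the question whether $N_j\ge N$ is an NEXPTIME query. The machine guesses $N_h$ regions for each $h<j$, and $N$ regions for $\varphi_j$. It verifies them in order by Algorithm 1. Since the counts are exact, the verified sets for $h<j$ are, by induction, the true ones.

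Binary search finds each $N_j$ with polynomially many queries. One last query evaluates the whole formula in the initial state. ∎

### 5.4 The Lower Bound

The following construction is used for the lower bound and for most later examples. An *oracle* is a map $F$ from $(0,1)^m$ to a finite set. A *test* is a finite nondeterministic program with variables in $(0,1)$. It can:

- guess a value for a variable, which it must do before using that variable;
- branch on the order of two variables;
- branch on the value of $F$ at $m$ variables;
- stop with a label, such as $\mathsf{ok}$ or $\mathsf{fail}$.

Assignment is simulated by a guess and an equality check, stopping with $\mathsf{ok}$ after a wrong guess.

**Lemma 5.5.** *From a test one can build, in polynomial time, a two-agent CMAS with $K=1$ in which agent 1 has one local state and clocks $x_1,\dots,x_{m-1}$. The outcome of a strategy $\sigma$ of agent 1 simulates exactly the computations of the test with the oracle*

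$$F(u_1,\dots,u_m)=\sigma\big(\text{phase }u_m,\ \ x_h=\mathrm{fr}(u_m-u_h)\text{ for }h<m\big). \tag{3}$$

*Proof.* The actions of agent 1 are the oracle values. It has no guards or invariants, and it resets those clocks that are named in the action of agent 2.

Agent 2, the *referee*, keeps the current instruction in its local state. It has a clock $w$, and a clock $y_j$ for each variable $u_j$. Invariants bound these clocks by $1$, and each is reset on reaching $1$. Thus $w$ is reset at integer times, and $u_j$ is stored as the phase at which $y_j$ is reset. Each instruction occupies one or two whole time units.

A guess resets $y_j$ once while $0<w<1$. A comparison uses a diagonal guard at $w=1$, when $y_j=1-u_j$.

A query on $u_{j_1},\dots,u_{j_m}$ takes two units. Throughout them, each reset of $y_{j_h}$ also resets $x_h$. In the second unit, the referee takes an edge guarded by $y_{j_m}=0\wedge\bigwedge_h y_{j_h}<1$, whose target depends on the action of agent 1. At that moment, agent 1 has the view in (3). All other edges ignore its action.

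The edge that ends an instruction is available only after its work is done, so a divergent execution cannot skip a step. Stopping states carry their label as a proposition and let time pass forever. ∎

The map from tuples to views in (3) is injective and piecewise linear. So every oracle comes from a strategy, Borel oracles correspond to Borel strategies, and semialgebraic strategies give semialgebraic oracles.

**Theorem 5.6.** *With the strategies of Definition 3.1 and imperfect information, model checking flat ∀STCTL is NEXPTIME-complete. Hardness holds for the formula $\langle\!\langle1\rangle\!\rangle\forall\mathtt F\,\mathsf{ok}$.*

*Proof.* It is NEXPTIME-hard to decide whether a graph on $\{0,1\}^n$, given by a circuit for its edges, is 3-colourable [15].

The test guesses $a<b$, to represent the two bits. It guesses tuples $\bar u,\bar u'$ for two vertices, and a value for each gate. It stops with $\mathsf{ok}$ unless all these values lie in $\{a,b\}$ and describe an accepting computation of the circuit. In that case it compares $F(a,b,\bar u)$ and $F(a,b,\bar u')$, where $F$ has three values. It stops with $\mathsf{fail}$ if they are equal, and with $\mathsf{ok}$ otherwise.

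A 3-colouring gives a Borel oracle that always passes. Conversely, fixing $a$ and $b$ in a passing oracle gives a 3-colouring. ∎

### 5.5 The Role of the Assumptions

**Theorem 5.7.** *Under imperfect information, model checking flat formulas becomes undecidable after any one of these changes:*

1. *$\gamma$ may have one additional conjunct $\exists\mathtt F\,\mathsf p$;*
2. *views have no ceiling;*
3. *views do not include the phase.*

*Moreover, if strategies need not be Borel, there is a fixed CMAS, with two clocks for agent 1, that satisfies $\langle\!\langle1\rangle\!\rangle\forall\mathtt F\,\mathsf{ok}$ iff the continuum hypothesis holds.*

*Proof.* **(1)** Given a two-counter machine, let the oracle be a binary relation $S$. One branch of the test guesses three points. It fails if they show that $S$ is not an injective partial function with $S(x)>x$.

The other branch guesses a point $o$ and simulates the machine, representing $n$ by $S^n(o)$. It increments and decrements by guessing an $S$-successor or an $S$-predecessor, and stops with $\mathsf{ok}$ after a wrong guess. It tests for zero by comparing with $o$. If the machine halts, the test stops with $\mathsf{halt}$.

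If the first branch never fails, every simulation is faithful. The Borel relation that links consecutive terms of an increasing sequence supports the whole computation. So $\langle\!\langle1\rangle\!\rangle(\forall\mathtt G\neg\mathsf{fail}\wedge\exists\mathtt F\,\mathsf{halt})$ holds iff the machine halts.

**(2)** We reduce from the undecidable problem of tiling $\mathbb N^2$ [3]. Agents 1 and 2 each have one local state and clocks $x_i,y_i$. Their actions are the tiles.

A referee acts at integer times. It chooses $(a,b)\in\{(0,0),(1,0),(0,1)\}$. It has $x_2$ reset at an arbitrary time, and $x_1$ reset $a$ units later. Independently, it does the same for $y_2$ and $y_1$, with delay $b$. Then, at an arbitrary time, it reads both actions.

The agents see $(i,j)$ and $(i+a,j+b)$, where $i,j\in\mathbb N$ are arbitrary. In the three cases, the referee fails unless the tiles are equal, match horizontally, or match vertically, respectively. So $\langle\!\langle1,2\rangle\!\rangle\forall\mathtt G\neg\mathsf{fail}$ holds iff a tiling exists.

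**(3)** We use the same tiling problem. Let $F(a,b,a',b')$ return a tile and a bit, the bit being read as $(a,b)\sqsubseteq(a',b')$. The test guesses points and fails on any violation of these conditions:

- $\sqsubseteq$ is a total preorder on pairs. We write $\equiv$ for its equivalence.
- Suppose that $o<o'$, $\;o\le x<x'$, $\;o\le y$ and $(x,x')\equiv(o,o')$. Then the tiles at $(o,o',x,y)$ and $(o,o',x',y)$ match horizontally, and those at $(o,o',y,x)$ and $(o,o',y,x')$ match vertically.

Given a tiling, put $|ab|=\mathrm{fr}(b-a)$ and let $\sqsubseteq$ compare these lengths. For $o\ne o'$, return the tile at position $(\lfloor|ox|/|oo'|\rfloor,\lfloor|oy|/|oo'|\rfloor)$. This oracle passes, and it is a Borel function of the clock values in (3) alone.

Conversely, a strategy that ignores the phase gives an oracle invariant under rotation modulo $1$. Suppose that it passes. For $n\ge2$, put $a_i=(i+\frac12)/n$ and $J_i=(a_i,a_{i+1})$, with indices modulo $n$. If $J_0\sqsubseteq J_1$, rotation gives $J_0\sqsubseteq J_1\sqsubseteq\dots\sqsubseteq J_0$, and the case $J_1\sqsubseteq J_0$ is symmetric. So all the $J_i$ are equivalent, and the tiles at $(a_0,a_1,a_i,a_j)$ tile an $n\times n$ square. By compactness, $\mathbb N^2$ can be tiled.

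**Non-Borel strategies.** Sierpiński [17] proved that the continuum hypothesis is equivalent to the following statement: $\mathbb R^3$ can be coloured with $1,2,3$ so that every line parallel to axis $i$ has finitely many points of colour $i$. A bijection transfers this to $(0,1)^3$.

The test guesses $(u_1,u_2,u_3)$, an index $i$, and a direction, up or down. While $F(u_1,u_2,u_3)=i$, it replaces $u_i$ by a guessed value strictly further in that direction. It stops with $\mathsf{ok}$ when the loop ends or a guess is wrong. Every infinite set of reals contains a strictly monotone sequence. So all computations stop iff $F$ is a colouring as above. ∎

No Borel strategy wins the last game, since by Fubini's theorem all three colour classes would be null. If time is restricted to the rationals, the agent wins by naming a coordinate that comes first in a fixed enumeration of $\mathbb Q$. Thus real and rational time give different answers here.

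| Memoryless strategies | Formulas | Model checking |
|---|---|---|
| Ignore clocks | STCTL | PSPACE-complete [1] |
| Definition 3.1 | Flat ∀STCTL | NEXPTIME-complete (Th. 5.6) |
| Definition 3.1 | ∀STCTL | In $\mathrm P^{\mathrm{NEXPTIME}}$ (Th. 5.4) |
| Definition 3.1 | Flat, with one $\exists\mathtt F$ conjunct | Undecidable (Th. 5.7) |
| No ceiling, or no phase | Flat ∀STCTL | Undecidable (Th. 5.7) |
| Not necessarily Borel | Flat ∀STCTL | An instance is equivalent to the continuum hypothesis (Th. 5.7) |

*Table 1: Model checking under imperfect information.*

## 6 Expressivity Results

We now determine when digits are needed. A *region strategy* depends only on the local state and on the Alur–Dill region [2] of the agent's clocks, with the phase counted as an extra clock.

A strategy is *semialgebraic* if, for each local state and set of shown clocks, each action is selected by a Boolean combination of polynomial inequalities with real coefficients. This includes region strategies of every finite granularity.

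**Theorem 6.1.** *Consider flat ∀STCTL formulas in the initial state, under imperfect information.*

1. *If each member of the coalition has at most one clock, then every true formula is witnessed by region strategies.*
2. *There is a CMAS, with two clocks for agent 1, in which $\langle\!\langle1\rangle\!\rangle\forall\mathtt F\,\mathsf{ok}$ is true but has no semialgebraic witness.*

*Proof.* **(1)** Follow the proof of Theorem 4.3 with $d=1$. A view has at most two stamps, and there is only one shape of each size up to two. By Lemma 4.2, the resulting strategy uses only the slots and the order of the offsets relative to each other and to $0$. The region determines these data.

**(2)** Let the oracle assign $\mathsf L$ or $\mathsf R$ to each triple $x<y<z$. We impose the following conditions, together with their mirror images, obtained by reversing the order and exchanging $\mathsf L$ and $\mathsf R$.

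- **(a)** For $w<x<y<z$, we have $F(w,y,z)=\mathsf R$ iff $F(w,x,z)=F(x,y,z)=\mathsf R$.
- **(b)** There is no sequence $z>x_0>x_1>\cdots$ with $F(x_{n+1},x_n,z)=\mathsf L$ for all $n$.

The test chooses one of the four conditions. For (a), it guesses four points and stops with $\mathsf{fail}$ on a violation, and with $\mathsf{ok}$ otherwise. For (b), it guesses the sequence term by term, and stops with $\mathsf{ok}$ as soon as a term is unsuitable. So $\forall\mathtt F\,\mathsf{ok}$ expresses the four conditions, and Lemma 5.5 gives agent 1 two clocks.

*A Borel witness.* For $x<y<z$, the numbers $\Delta(x,y)$ and $\Delta(y,z)$ are different, and their minimum is $\Delta(x,z)$. Answer $\mathsf L$ if the first is smaller, and $\mathsf R$ otherwise. Both sides of (a) then say that $\Delta(y,z)$ is smaller than $\Delta(w,x)$ and $\Delta(x,y)$. A sequence as in (b) would make the positive integers $\Delta(x_n,z)$ decrease forever. The mirror conditions follow symmetrically.

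*No semialgebraic witness.* Suppose that $F$ is semialgebraic and satisfies the conditions. Fix $z$, and relate points $x<y$ of $(0,z)$ when $F(x,y,z)=\mathsf R$. By (a), the reflexive and symmetric closure of this relation is an equivalence whose classes are intervals. By (b), the classes are well-ordered from left to right, so there are countably many.

The set of their infima is countable, and it is semialgebraic by quantifier elimination. Hence it is finite. A number is the infimum of at most two classes, so there are finitely many classes. The last one contains an interval $(z-\epsilon,z)$.

Combining this with the mirror argument, every $u\in(0,1)$ has an integer $n(u)\ge1$ such that

$$F(x,y,u)=\mathsf R\quad\text{whenever}\quad u-\tfrac1{n(u)}<x<y<u,$$
$$F(u,x,y)=\mathsf L\quad\text{whenever}\quad u<x<y<u+\tfrac1{n(u)}.$$

Infinitely many points share a value $n$. Two of them, $u<u'$, are less than $1/n$ apart. For any $y$ between them, $F(u,y,u')$ is both $\mathsf L$ and $\mathsf R$, a contradiction. ∎

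## 7 The Asynchronous Case

The asynchronous systems of [1] differ in how global edges are built: an action moves only the agents that share it. The proofs of Theorems 4.3, 5.4 and 6.1(1) do not use the synchronous product. They need only a finite timed automaton in which the consistency of an edge with a strategy depends on that edge and on the actions currently chosen by the coalition. These three results therefore hold also for asynchronous models, where an action is consistent with $\sigma$ if every coalition member that shares it selects it.

## 8 Conclusions and Future Work

For ∀STCTL, memoryless Borel strategies that read clocks up to a ceiling, together with a shared phase, reduce to finitely many digit strategies. Each of these can be verified in exponential time. Unlimited precision can thus be necessary for winning while the existence of a winning strategy stays decidable.

Three questions remain open. For nested formulas, we have not matched the $\mathrm P^{\mathrm{NEXPTIME}}$ upper bound. We do not know whether decidability survives when agents keep the ceiling on their clocks but see all of global time. Finally, our example for the continuum hypothesis gives the agent two clocks, and the case of one clock per agent with non-Borel strategies is unsettled.
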